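\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bud}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\SC}{\mathcal{SC}}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}

\title{Triangles and the Optimal Privacy Budget\\ for One-Round Locally Private Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering after edge flipping can need a privacy budget of order $\log n$ on sparse $n$-vertex graphs.
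The known hard examples have almost no triangles, whereas social networks have many.
We determine how much this matters.
Consider graphs with two balanced clusters, maximum degree at most $d$ and third Laplacian eigenvalue at least a small constant times $d$, in which all but a small constant fraction of the edges stay inside a cluster and lie in at least $t$ triangles.
For $\log^3n\le d\le n/4$ and $t+1\le d/10$, the least budget with which one round of pure local edge differential privacy can classify $99\%$ of the vertices is
\[
\Theta\left(\frac{\Lambda}{t+1}+\log\Big(1+\frac{\sqrt{d\Lambda}}{t+1}\Big)\right),\qquad \Lambda=\log\Big(1+\frac{n(t+1)^2}{d^3}\Big).
\]
Our protocol runs in polynomial time and assumes no random graph model, and our lower bound covers every one-round protocol.
In particular, for $d\le n^{0.49}$, a constant budget suffices exactly when $t=\Omega(\sqrt{d\log n})$.
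We also show that edge flipping alone attains the optimal order for $d\le n^{1/4}$ if the server has unlimited time.
Under a planted clique hypothesis, however, it cannot be decoded efficiently at any constant budget, even on a class where our protocol needs a budget of only $n^{-\Omega(1)}$.
\end{abstract}

\section{Introduction}

The communities of a social network are useful to know, but the friendships that define them are sensitive.
Local differential privacy \citep{kasi} lets a server study such data without being trusted with it.
In its version for graphs \citep{qin}, each user randomizes her friend list before sending anything.
A parameter $\eps$, the \emph{privacy budget}, limits the effect of one friendship on her message.
The guarantee is strong when $\eps$ is a small constant and weak when $\eps$ grows like the logarithm of the number $n$ of users.

The simplest protocols take one round: every user sends one message and leaves.
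The standard example is randomized response \citep{warner}, or edge flipping, which the server follows with spectral clustering.
For block models, \citet{hehir} prove that this method is consistent at a constant budget when the degrees grow faster than $\sqrt n$.
At logarithmic degrees, the guarantee of \citet{mohamed} for edge flipping uses a budget of order $\log n$.

\citet{ms} objected that real networks do not come from block models, and studied general well-clustered graphs instead.
They gave a stability analysis for flipping probability $O(\log n/n)$ and an example of instability above it.
They took this as evidence that $\Theta(\log n)$ is the best budget for general graphs.
Their later work \citep{sm} reaches a constant budget, but it uses many rounds and minimum degree $\widetilde\Omega(\sqrt n)$.

Two questions remain.
First, the negative example concerns one mechanism and one algorithm, so it says nothing about other protocols.
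Second, the example is itself a sparse graph with independent edges, and almost none of its edges lies in a triangle.
An abundance of triangles is one of the clearest differences between social networks and sparse block models, and \citet{grs} propose it as a distribution-free model of such networks.
Does the logarithmic barrier apply to graphs with this property?

\subsection{Our Contribution}

We determine the optimal one-round budget, up to a constant factor, as a function of the number of triangles per edge.

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Let $\log^3n\le d\le n/4$ and $t+1\le d/10$.
Consider graphs with two balanced clusters, maximum degree at most $d$ and third Laplacian eigenvalue at least $\gamma d$, for a small constant $\gamma$.
Suppose that all but a small constant fraction of the edges stay inside a cluster and lie in at least $t$ triangles.
The least budget with which a purely private one-round protocol can classify $99\%$ of the vertices of every such graph is of order
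\begin{equation}\label{eq:budget}
\Bud(n,d,t):=\frac{\Lambda}{t+1}+\log\Big(1+\frac{\sqrt{d\Lambda}}{t+1}\Big),\qquad\text{where }\ \Lambda:=\log\Big(1+\frac{n(t+1)^2}{d^3}\Big).
\end{equation}
This order is attained in polynomial time.
\end{thm}

For $d\le n^{1/4}$ we have $\Lambda=\Theta(\log n)$.
The case $t=0$ then shows that the logarithmic barrier holds for all one-round protocols.
Triangles remove it.
For the graphs in the theorem with $d\le n^{0.49}$, formula \eqref{eq:budget} says:
\begin{equation}
\text{One round with a constant budget suffices if and only if } t=\Omega\big(\sqrt{d\log n}\big).
\end{equation}
The threshold corresponds to a clustering coefficient $t/d$ of about $\sqrt{\log n/d}$, which tends to zero.
When $t=\Theta(d)$, the optimal budget itself tends to zero, even at polylogarithmic degrees.
To our knowledge, no earlier one-round protocol had a distribution-free guarantee at a constant budget for degrees far below $\sqrt n$.

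We prove three further results.
\begin{itemize}
\item \emph{The leading constant} (Theorem~\ref{thm:sharp}). For fixed $t$, a sufficiently small gap constant $\gamma$ and $\log^3n\le d\le n^{o(1)}$, the optimal budget per user is $(1+o(1))\frac{\log n}{t+2}$.
\item \emph{Uneven degrees and $k$ clusters} (Theorem~\ref{thm:general}). A version of the protocol needs no degree bound. On graphs of at least polylogarithmic minimum degree, at a constant budget, its error is controlled by the normalized spectral gap and by the number of edges that cross clusters or fail explicit local conditions.
\item \emph{Edge flipping alone} (Theorems~\ref{thm:flipstat} and~\ref{thm:fliphard}). For $d\le n^{1/4}$, the flipped graph contains enough information at budget $O(\Bud)$. Under a planted clique hypothesis, no efficient algorithm extracts this information at any constant budget, even when $t=\Theta(d/\log^2 n)$.
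\end{itemize}

The idea of the protocol is as follows.
Edge flipping is inaccurate because it puts noise on all $\binom n2$ pairs.
If the server had a short list of candidate pairs containing most edges, it could discard nearly all of the noise.
Triangles provide such a list.
The endpoints of a typical edge have many common neighbors, few other pairs do, and this can be tested from short private sketches of the friend lists.
A user can send her sketch together with her flipped bits, so no interaction is needed.

For the lower bound, we hide many small cliques in the graph and let each remaining user befriend $t+1$ members of several of them.
Every edge then lies in $t$ triangles, but such a user does not know which of her friends know each other.
We show that neither her message nor the messages of her friends reveal her cluster.

\begin{rmk}
The components of our protocol have precedents.
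We use the sketch of \citet{ccf}.
Noisy linear sketches were used for private distance estimation by \citet{kenthapadi} and \citet{stausholm}, and flipped Bloom filters by \citet{blip} and \citet{rappor}.
\citet{hecommon} estimate common neighbors under local privacy.
Closest in technique, \citet{chenpeng} use noisy sketches of adjacency rows to learn public predictions of edges, within an interactive protocol for subgraph counting.
What we add is the use of sketches to filter edge flipping within the same round, and the proof that this is optimal.
\end{rmk}

\begin{rmk}
With a trusted curator, well-clustered graphs are treated by \citet{hfp}; see also \citet{koskela}.
\citet{eden} prove local lower bounds for triangle counting that, like ours, account for both endpoints seeing each edge.
Our lower bounds are for one round and pure privacy, and we make no claim about interactive protocols.
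\end{rmk}

\section{Preliminaries}

\subsection{Notation}

\paragraph{Graphs.}
The graph $G$ has vertex set $V=[n]$.
The neighborhood of $v$ is $\Gamma(v)$, its degree is $d_v$, and $\vol(S)=\sum_{v\in S}d_v$.
We write $\cn(u,v)=|\Gamma(u)\cap\Gamma(v)|$, so an edge $uv$ lies in $\cn(u,v)$ triangles.
If all degrees are at most $d$, then
\begin{equation}\label{eq:wedges}
\sum_{u<v}\cn(u,v)=\sum_w\binom{d_w}2\le \frac{nd^2}2 .
\end{equation}
The distance between two cuts is $\err(S,S')=\min(|S\triangle S'|,\,n-|S\triangle S'|)$.

\paragraph{Matrices.}
The adjacency, degree and Laplacian matrices are $A_G$, $D_G$ and $L_G=D_G-A_G$.
Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\|\cdot\|$ is the spectral norm.
For a graph $H$, the matrix $H\circ M$ agrees with $M$ on the edges of $H$ and is zero elsewhere.

\paragraph{Parameters.}
Logarithms are natural, $n$ is sufficiently large, and ``with high probability'' means with probability $1-o(1)$.
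We put $s=t+1$ and $x=\sqrt{d\Lambda}/s$, so that $\Bud=\Lambda/s+\log(1+x)$.

\subsection{Local Edge Differential Privacy}

\begin{defn}
In a \emph{one-round protocol}, each user $v$ sends a message computed from $\Gamma(v)$, public randomness and her own independent coins.
The server computes its output from the messages and the public randomness.
The protocol has \emph{budget} $\eps$ if, for every user, every list and every value of the public randomness, adding or removing one entry of the list changes the probability of any set of messages by a factor of at most $e^\eps$.
\end{defn}

Privacy is required on all inputs, and the budgets of several releases by one user add up.
Some authors charge an edge for the messages of both endpoints.
This changes the budget by a factor of at most two, which matters only in Theorem~\ref{thm:sharp}.

Let $\chi(\eps)=e^\eps+e^{-\eps}-2=4\sinh^2(\eps/2)\ge\eps^2$. We use two standard mechanisms of budget $\eps$.

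In \emph{edge flipping}, the smaller endpoint of each pair reports the adjacency bit, flipped with probability $p=1/(1+e^\eps)$.
The server forms the symmetric matrix with entries $\tilde A_{uv}=(\text{report}-p)/(1-2p)$.
The errors $\tilde A_{uv}-(A_G)_{uv}$ for $u<v$ are independent and centered.
They have variance $1/\chi(\eps)$ and absolute value at most $1+1/\eps$.

In the \emph{discrete Laplace mechanism}, the user has an integer vector that changes by at most $1$ in $\ell_1$ norm when one entry of her list changes.
She adds to each coordinate independent noise with $\Pr[Z=z]\propto e^{-\eps|z|}$, which has variance $2/\chi(\eps)$.
Noisy degrees obtained in this way are, with high probability, all within $3\log n/\eps$ of the true ones.

\begin{lem}\label{lem:arith}
Let $1\le s\le d\le n$.
\begin{enumerate}
\item[(a)] We have $x^2\ge 1/(2d)$, and $\chi(C\Bud)\ge \frac{C^2}4e^{C\Lambda/s}x^2$ for every $C\ge2$.
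\item[(b)] If $ns^2\le d^3$, then $n/(2d^2)\le x^2\le n/d^2$ and $\Bud=\Theta(\log(1+\sqrt n/d))$.
\item[(c)] $\min(\Bud,\Bud^2)\le16\log\big(1+\frac ds(e^{\Lambda/s}-1)\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
We use $u/2\le\log(1+u)\le u$ on $[0,1]$.
The first claim follows from $\Lambda\ge\log(1+s^2/d^2)$.
For the second, combine $\chi(a+b)\ge e^a\chi(b)$, the bound $\chi(ab)\ge a^2\chi(b)$ for $a\ge1$, and $\chi(2\log(1+x))\ge x^2$.
In (b), the bounds on $x$ are immediate, and $\Lambda\le1$ gives $\Lambda/s\le\min(1,x)$.
For (c), let $L$ be the logarithm on the right.
Then $\Lambda/s\le L$ and $\log(1+x^2)\le L$.
The latter gives $\log(1+x)\le\max(L,\sqrt{2L})$, so $\Bud\le4\max(L,\sqrt L)$.
\end{proof}

\subsection{Spectral Clustering}

Let $M$ be a symmetric matrix and let $w_v\in[n]$ be vertex weights. Put $W=\mathrm{diag}(w)$ and $w(S)=\sum_{v\in S}w_v$.
The algorithm $\SC_k(M,w)$ has two steps.
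\begin{itemize}
\item Compute an $n\times k$ matrix $X$ of orthonormal eigenvectors for the $k$ smallest eigenvalues of $M$. Let $X_v$ be its row $v$.
\item Partition the points $X_v/\sqrt{w_v}$, with weights $w_v$, by a deterministic polynomial-time $\rho$-approximation for $k$-means, where $\rho$ is an absolute constant \citep{jv}.
\end{itemize}

The next lemma follows the structure theorem of \citet{psz} and the rounding argument of \citet{lr}.
It also allows edges to be lost, provided that the diagonal keeps the original degrees.

\begin{lem}\label{lem:round}
There is an absolute constant $C_1\ge1$ with the following property.
Let $G'$ be a spanning subgraph of $G$, and suppose that
\[
\|M-W^{-1/2}(D_G-A_{G'})W^{-1/2}\|\le\delta,\qquad \lambda_{k+1}(W^{-1/2}L_GW^{-1/2})\ge\gamma>0.
\]
Let $S_1,\dots,S_k$ be a partition of $V$ into nonempty sets.
Let $b_i$ count the edges of $G$ that touch $S_i$ and either leave $S_i$ or are absent from $G'$, and put $\theta=\gamma^{-1}\sum_i(b_i/w(S_i)+\delta)$.
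If $C_1\theta<1$, then the output of $\SC_k(M,w)$, suitably ordered, satisfies $\sum_i w(S_i\setminus\hat S_i)/w(S_i)\le C_1\theta$.
\end{lem}
\begin{proof}
In $y^\intercal(D_G-A_{G'})y$, an edge of $G'$ contributes $(y_u-y_v)^2$ and a lost edge contributes $y_u^2+y_v^2\ge\frac12(y_u-y_v)^2$.
Thus $D_G-A_{G'}\succeq L_G/2$.
It follows that $M+\delta I\succeq0$ and $\lambda_{k+1}(M+\delta I)\ge\gamma/2$.

Let $P$ have the orthonormal columns $p_i=W^{1/2}\mathbf 1_{S_i}/\sqrt{w(S_i)}$.
Since $p_i^\intercal(M+\delta I)p_i\le2b_i/w(S_i)+2\delta$, we get $\|(I-XX^\intercal)P\|_F^2\le4\theta$.
The left side equals $\sum_i(1-\alpha_i^2)$, where $\alpha_i\in[0,1]$ are the singular values of $P^\intercal X$.
For a suitable orthogonal matrix $O$ we therefore have $\|X-PO\|_F^2=2\sum_i(1-\alpha_i)\le8\theta$.

Hence the mutually orthogonal centers $z_i=O_i/\sqrt{w(S_i)}$ have $k$-means cost at most $8\theta$.
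If the algorithm assigns $v$ to the center $\hat z(v)$, then $\sum_i\sum_{v\in S_i}w_v|\hat z(v)-z_i|^2\le16(1+\rho)\theta$.
Call $v\in S_i$ good if $|\hat z(v)-z_i|^2<1/(4w(S_i))$.
The fractions of the weights $w(S_i)$ that are not good sum to at most $C_1\theta$, where $C_1=64(1+\rho)$.
In particular, every part has a good vertex.
As $|z_i-z_j|^2=1/w(S_i)+1/w(S_j)$, good vertices of different parts have different centers.
There are only $k$ centers, so the good vertices of each part share one.
\end{proof}

\subsection{Concentration Inequalities}

Besides the scalar Chebyshev and Chernoff bounds, we need two matrix inequalities.

\begin{lem}[\citealp{bvh}]\label{lem:bvh}
Let $Z$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered.
If $\sum_v\E Z_{uv}^2\le\sigma^2$ for all $u$ and $|Z_{uv}|\le\sigma_*$ for all $u,v$, then $\E\|Z\|=O(\sigma+\sigma_*\sqrt{\log n})$.
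\end{lem}

\begin{lem}[Matrix Chernoff bound; \citealp{tropp}]\label{lem:tropp}
Let $Z_i$ be independent positive semidefinite operators on a space of dimension at most $n$, with $\|Z_i\|\le B$ and $\sum_i\E Z_i\succeq\mu I$.
Then $\sum_iZ_i\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8B)}$.
\end{lem}

\subsection{Assumptions}

Fix the absolute constant $c_0=1/(2400C_1)$.

\begin{assumption}\label{ass}
The class $\Cl_\gamma(n,d,t)$ consists of the pairs $(G,S)$ with $S\subseteq V$ such that
\begin{enumerate}
\item all degrees are at most $d$, and $\lambda_3(L_G)\ge\gamma d$;
\item $n/3\le|S|\le2n/3$;
\item at most $c_0\gamma dn$ edges cross the cut $S$ or lie in fewer than $t$ triangles.
\end{enumerate}
\end{assumption}

A protocol \emph{clusters} the class if, for every $(G,S)$ in it, the output $\hat S$ satisfies $\err(\hat S,S)\le n/100$ with probability at least $2/3$.
The protocol may depend on $n,d,t,\gamma$.
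Let $\eps^*_\gamma(n,d,t)$ be the infimum of the budgets of one-round protocols that cluster the class.

\medskip
\noindent\textit{Discussion of Assumption~\ref{ass}.}
For $t=0$, the assumption says that $G$ has one sparse balanced cut and a spectral gap after the second eigenvalue.
For $t>0$, it allows a constant fraction of weak ties in the sense of \citet{granovetter}, placed arbitrarily.
Our gap condition differs from that of \citet{ms}, who take $\lambda_3(L_G)$ well below the maximum degree.
Ours forces most degrees to be of order $d$, which is what lets a formula in $n,d,t$ be tight.
Section~\ref{sec:general} gives an upper bound without this restriction.

\section{Main Theorem}

\begin{thm}\label{thm:main}
Fix $0<\gamma\le10^{-3}$. Uniformly over integers $d$ and $t\ge0$ with $\log^3n\le d\le n/4$ and $t+1\le d/10$,
\[
\eps^*_\gamma(n,d,t)=\Theta\big(\Bud(n,d,t)\big).
\]
The implied constants depend only on $\gamma$, and the upper bound is attained in polynomial time.
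\end{thm}

\begin{thm}\label{thm:sharp}
Fix an integer $t\ge0$ and $0<\gamma\le10^{-3}/(t+1)$. For $\log^3n\le d\le n/4$,
\[
\frac{\log n-2\log(10d)}{t+2}\ \le\ \eps^*_\gamma(n,d,t)\ \le\ \frac{\log n}{t+2}+2\log(d+1)+2 .
\]
The upper bound is attained in polynomial time.
\end{thm}

\paragraph{Proof Structure.}
Section~\ref{sec:cand} reduces clustering to finding a sparse graph of candidate pairs.
Section~\ref{sec:test} gives a private test for common neighbors.
Sections~\ref{sec:up1} and~\ref{sec:up2} construct the candidates for the two theorems.
The lower bounds are proved in Section~\ref{sec:lower}.

\subsection{From candidate pairs to clusters}\label{sec:cand}

Call an edge \emph{strong} if it lies in at least $t$ triangles.

\begin{lem}\label{lem:cand}
For every fixed $\gamma>0$ there is $\eta\in(0,1)$ with the following property.
Let $(G,S)\in\Cl_\gamma(n,d,t)$, $\log^3n\le d\le n$ and $\eps_0\ge d^{-1/2}$.
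Let $H$ be a random graph on $V$ such that
\begin{equation}\label{eq:cand}
\E|E(H)|\le\eta\, nd^2\chi(\eps_0),\qquad \Pr[e\in H]\ge1-\eta\quad\text{for every strong edge }e.
\end{equation}
Suppose the server has $H$, a flipped graph and noisy degrees, all independent, the last two with budget $\eps_0$ each.
Then it can find in polynomial time a set $\hat S$ with $\err(\hat S,S)\le n/100$, with probability at least $2/3$.
\end{lem}
\begin{proof}
Form $H'$ by deleting from $H$ all edges at vertices whose $H$-degree exceeds $\sqrt\eta\,d^2\chi(\eps_0)$.
The expected number of such vertices is at most $2\sqrt\eta\,n$.
So $G'=G\cap H'$ misses at most $3\sqrt\eta\,nd$ strong edges in expectation, and at most $30\sqrt\eta\,nd$ with probability at least $0.9$.

Let $\tilde D$ be the diagonal matrix of noisy degrees.
The server runs $\SC_2$ on $M=(\tilde D-H'\circ\tilde A)/d$, with all weights equal to $d$.
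Conditionally on $H$, Lemma~\ref{lem:bvh} gives
\[
\E\|H'\circ(\tilde A-A_G)\|=O\big(\eta^{1/4}d+\sqrt{d\log n}\big).
\]
With high probability, $\|\tilde D-D_G\|\le3\sqrt d\log n=o(d)$.
Therefore, with probability at least $0.8-o(1)$, Lemma~\ref{lem:round} applies to $(S,V\setminus S)$ with $\delta=O(\eta^{1/4})+o(1)$.
Both parts have weight at least $dn/3$, so $\theta\le6c_0+O(\eta^{1/4}/\gamma)+o(1)$.
For small $\eta$, the number of misclassified vertices is at most $C_1\theta n\le n/100$.
\end{proof}

\subsection{A private test for common neighbors}\label{sec:test}

The sketch has $R$ blocks of $m$ buckets.
The public randomness gives each vertex $w$ a block $\beta(w)\in[R]$, a bucket $h(w)\in[m]$ and a sign $g(w)\in\{\pm1\}$, all independent and uniform.
User $v$ releases
\[
Y_v(r,j)=\sum_{w\in\Gamma(v):\ \beta(w)=r,\ h(w)=j}g(w)\ +\ Z_v(r,j)\qquad(r\in[R],\ j\in[m]),
\]
where the noise terms $Z_v(r,j)$ are independent and centered, with variance $\nu_v$.
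One friend affects one coordinate by one.
Thus discrete Laplace noise of variance $2/\chi(\eps_0)$ gives budget $\eps_0$, whatever $R$ and $m$ are.

Put $T_r=\sum_jY_u(r,j)Y_v(r,j)$.
The \emph{test with threshold $\tau>0$} accepts the pair $u\ne v$ if $T_r\ge\tau/(2R)$ for at least half of the blocks $r$.

\begin{lem}\label{lem:test}
Let $\zeta=2^{17}(d_u+Rm\nu_u)(d_v+Rm\nu_v)/(m\tau^2)$.
\begin{enumerate}
\item[(a)] If $\cn(u,v)\le\tau/32$, the test accepts with probability at most $\zeta^{R/4}$.
\item[(b)] If $\cn(u,v)\ge\tau$, the test rejects with probability at most $\zeta^{R/4}+8\min\{16(R-1)/\tau,\ e^{-\tau/(32R)}\}$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $\zeta\le1$. Condition on $\beta$.
Let $a_r$, $a_r'$ and $c_r$ count the vertices of block $r$ in $\Gamma(u)$, in $\Gamma(v)$ and in both.
The variables $T_r$ are now independent.
Each $T_r-c_r$ is a sum of four uncorrelated centered terms: the collisions between distinct vertices, two products of signal and noise, and the product of the noises.
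Its variance is at most
\[
\frac{2a_ra_r'}m+a_r\nu_v+a_r'\nu_u+m\nu_u\nu_v\ \le\ \frac2m(a_r+m\nu_u)(a_r'+m\nu_v).
\]
At most $R/8$ blocks have $a_r>16d_u/R$ or $a'_r>16d_v/R$.
In any other block, Chebyshev's inequality gives $\Pr[|T_r-c_r|\ge\tau/(4R)]\le\zeta/16$.
The probability that this event occurs in at least $R/4$ of those blocks is at most $2^R(\zeta/16)^{R/4}=\zeta^{R/4}$.
Otherwise, fewer than $3R/8$ blocks in total have $|T_r-c_r|\ge\tau/(4R)$. Assume this from now on.

In case (a), at most $R/8$ blocks have $c_r>\tau/(4R)$, so the test rejects.
In case (b), the test accepts unless more than $R/8$ blocks have $c_r<3\tau/(4R)$.
Over the choice of $\beta$ we have $c_r\sim\Bin(\cn(u,v),1/R)$.
By the Chebyshev and Chernoff bounds, $\Pr[c_r<3\tau/(4R)]$ is at most the minimum in the statement.
Markov's inequality completes the proof.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{sec:up1}

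Take $\eta$ from Lemma~\ref{lem:cand}.
Let $\eps_0=C\Bud$ and $\chi=\chi(\eps_0)$, where $C$ is sufficiently large in terms of $\eta$.
By Lemma~\ref{lem:arith}(a), $\eps_0\ge d^{-1/2}$.
Each user sends flipped bits, a noisy degree and, in the second case below, a sketch.
The total budget is at most $3\eps_0$.
It remains to construct $H$ satisfying \eqref{eq:cand}.

\medskip\noindent
\textbf{Case 1: $ns^2\le d^3$ or $t=0$.}
If $ns^2\le d^3$, Lemma~\ref{lem:arith}(a,b) gives $\chi\ge C^2n/(8d^2)$.
If $t=0$, part (a) gives $\chi\ge\frac{C^2}4d\Lambda e^\Lambda\ge\frac{C^2}4d(e^\Lambda-1)=C^2n/(4d^2)$.
Either way, the complete graph satisfies \eqref{eq:cand}.

\medskip\noindent
\textbf{Case 2: $ns^2>d^3$ and $t\ge1$.}
Now $\Lambda>\log2$ and $s\le2t$. Use the sketch with
\[
R=\lceil\min(\Lambda,\eta t/256)\rceil\le3\Lambda,\qquad m=\lceil d\chi/R\rceil,
\]
and let $H$ consist of the pairs accepted with threshold $t$.
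The sketch has polynomial size because $\Bud=O(\log n)$.
By Lemma~\ref{lem:arith}(a), $d\chi\ge C^2d^2\Lambda/(4s^2)\ge R$.
Hence $Rm\nu_v\le4d$, and for every pair
\[
\zeta=O\Big(\frac{dR}{\chi t^2}\Big)=O\Big(\frac{x^2}\chi\Big)=O(C^{-2})\,e^{-C\Lambda/s}.
\]
Either $R\ge\Lambda$ or $R\ge\eta s/512$.
In both situations, $\zeta^{R/4}\le\min(\eta/2,e^{-\Lambda})$ for large $C$.
Since $128(R-1)/t\le\eta/2$, Lemma~\ref{lem:test}(b) shows that each strong edge is in $H$ with probability at least $1-\eta$.

By \eqref{eq:wedges}, at most $16nd^2/t$ pairs have more than $t/32$ common neighbors.
Every other pair is accepted with probability at most $e^{-\Lambda}\le d^3/(ns^2)$. Therefore
\[
\E|E(H)|\le\frac{16nd^2}t+\frac{nd^3}{s^2}=O(nd^2x^2)=O(C^{-2})\,nd^2\chi,
\]
where we used $s\le d$ and $\Lambda>\log 2$. This proves \eqref{eq:cand}. \qed

\subsection{The upper bound in Theorem~\ref{thm:sharp}}\label{sec:up2}

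For fixed $t$ we use a flipped Bloom filter in place of the sketch.
Let $m=\lceil n^{1/(t+2)}(d+1)^2\rceil$, and let $h:V\to[m]$ be public and uniformly random.
User $v$ flips each bit of the indicator vector of $h(\Gamma(v))$ with probability $1/m$, and releases the resulting set $Y_v\subseteq[m]$.
This has budget $\log(m-1)$.
Put $uv$ in $H$ if
\[
h(v)\in Y_u,\qquad h(u)\in Y_v,\qquad |(Y_u\cap Y_v)\setminus\{h(u),h(v)\}|\ge t.
\]
Consider a strong edge and $t$ common neighbors of its endpoints.
The edge is accepted if these $t+2$ vertices have distinct hash values and the $2t+2$ relevant bits are not flipped.
This has probability $1-o(1)$.

Every element of $Y_u$ is either flipped or the image of a neighbor.
A union bound thus gives $\Pr[I\subseteq Y_u]\le((d+1)/m)^{|I|}$ for each fixed $I$.
If $u,v$ are not adjacent, then $h(v)$ is independent of $Y_u$, so the pair is accepted with probability at most $(d+1)/m\le1/d$.
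If they also have no common neighbor, then $Y_u,Y_v,h(u),h(v)$ are independent.
A union bound over the $t$ common elements then bounds the probability by
\[
m^t\Big(\frac{d+1}m\Big)^{2t+2}=\frac{(d+1)^{2t+2}}{m^{t+2}}\le\frac1n.
\]
With \eqref{eq:wedges}, we get $\E|E(H)|\le2nd$.
So Lemma~\ref{lem:cand} applies with $\eps_0=1$, and the total budget is $\log(m-1)+2$. \qed

\section{Impossibility of clustering with a smaller budget}\label{sec:lower}

\subsection{Two families of random graphs}

Given an integer $b$, let $N=\lfloor n/(4b)\rfloor$.
Fix disjoint sets $U_1,\dots,U_b\subseteq V$ of size $2N$, called \emph{rows}.
Their union $U$ has between $n/4$ and $n/2$ vertices, which we call \emph{members}.
The other vertices are \emph{visitors}.

Choose independent uniform bijections $\pi_i:\{+,-\}\times[N]\to U_i$.
The member $\pi_i(\ell,j)$ has label $\ell$, and the set $\{\pi_i(\ell,j):i\in[b]\}$ is a \emph{club}.
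Independently, each visitor $v$ draws a uniform label $\sigma_v$ and a random \emph{pattern} $\kappa_v:[b]\to[N]$.
She is joined to the member $\pi_i(\sigma_v,\kappa_v(i))$ in each row $i$.
Let $S$ be the set of vertices with label $+$.
The two families differ in their patterns and in how triangles are closed.

\begin{itemize}
\item \textbf{Family A}, for $d^2/(5n)\le s\le d/10$.
Let $q=\lfloor d/(5s)\rfloor$ and $b=qs$, so that $d/10\le b\le d/5$ and $2\le q\le N$.
A pattern is a uniform function that takes $q$ distinct values, each on exactly $s$ rows.
Every club is made a clique.
\item \textbf{Family B}, for fixed $s$.
Let $b=s\lfloor d/(4s^2)\rfloor$, so that $d/(8s)\le b\le d/(4s)$.
A pattern is a uniform function.
The rows are divided into fixed groups of size $s$, and the neighbors of each visitor in each group are made a clique.
\end{itemize}

\begin{lem}\label{lem:inclass}
Let $\log^3n\le d\le n/4$.
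With high probability, $(G,S)\in\Cl_\gamma(n,d,t)$ for all $\gamma\le10^{-3}$ in Family A, and for all $\gamma\le10^{-3}/s$ in Family B.
\end{lem}
\begin{proof}
No edge crosses $S$, and every edge lies in a clique on $s+1=t+2$ vertices.
A member is adjacent to a binomial number of visitors, with mean $(n-|U|)/(2N)\le3b$.
With high probability all these numbers are at most $4b$, and then all degrees are at most $d$.
With high probability, moreover, $S$ is balanced and each label has at least $n/5$ visitors.
It suffices to show that, for each label, the bipartite graph between its visitors and its members has second Laplacian eigenvalue at least $b/100$.

Condition on $\pi$ and on the labels, and fix a label.
For the neighborhood $a$ of one of its visitors, let $\Pi_a$ be the orthogonal projection with
\[
y^\intercal\Pi_ay=\min_{c\in\mathbb R}\sum_{u\in a}(y_u-c)^2=\frac1b\sum_{\{u,u'\}\subseteq a}(y_u-y_{u'})^2.
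\]
In both families, a pattern takes different values on two given rows with probability at least $1/2$.
So two members of this label that share neither a row nor a club both lie in $a$ with probability at least $1/(2N(N-1))$.
Such pairs form the tensor product $K_b\times K_N$, whose second Laplacian eigenvalue is $(b-1)(N-1)-1\ge b(N-1)/2$.
Hence $\E\Pi_a\succeq I/(4N)$ on the vectors that sum to zero over the members of this label.
As $n/(20N)\ge b/5$, Lemma~\ref{lem:tropp} shows that, with high probability, the sum of the projections over the visitors is at least $\frac b{10}I$ on that subspace.

Take any vector $y$ on the vertices of this label, shifted to sum to zero on the members.
Let $Q$ be the sum of $(y_v-y_u)^2$ over the edges of the bipartite graph.
We have shown that $b\sum_{\text{members}}y_u^2\le10Q$.
Summing $y_v^2\le2(y_v-y_u)^2+2y_u^2$ over the same edges gives
\[
b\sum_{\text{visitors}}y_v^2\le2Q+8b\sum_{\text{members}}y_u^2\le82Q.
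\]
Thus $Q\ge\frac b{92}\min_c|y-c\mathbf 1|^2$, as required.
\end{proof}

\subsection{What the messages reveal about a visitor}

Write $\psi(\eps)=\exp(\min(\eps,\eps^2))$.
The list of a visitor is a point of $\Omega=U_1\times\dots\times U_b$.
Fix her randomizer, of budget $\eps$.
Let $\bar P$ be the law of her message $y$ when her list $a$ is uniform in $\Omega$.
Let $f_y(a)$ be the density, with respect to $\bar P$, of the law of her message on the list $a$.
Below, $\E_y$ is the expectation under $\bar P$, and $a_K$ is the restriction of $a$ to the rows in $K$.

\begin{lem}\label{lem:marginal}
For every $K\subseteq[b]$, we have $\E_y\E_a\big(\E[f_y(a)\mid a_K]\big)^2\le\psi(\eps)^{|K|}$.
\end{lem}
\begin{proof}
Fix $y$. The function $f_y$ has mean $1$.
Replacing one coordinate changes it, and each of its partial averages, by a factor of at most $e^{2\eps}$.
Reveal the coordinates in $K$ one at a time.
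Given the past, the ratio of two consecutive conditional expectations has mean $1$ and lies in an interval $[\alpha,e^{2\eps}\alpha]$.
Its variance is at most $(e^{2\eps}\alpha-1)(1-\alpha)\le\sinh^2\eps$.
This gives the bound $(\cosh\eps)^{2|K|}\le e^{\eps^2|K|}$.

Next, let $g(y)$ be the density of the message when the rows in $K$ are left empty and the other rows are uniform.
Privacy gives $\E[f_y(a)\mid a_K]\le e^{\eps|K|}g(y)$.
Applying this to one factor of the square gives the bound $e^{\eps|K|}\E_yg(y)=e^{\eps|K|}$.
\end{proof}

Adding a visitor to the graph changes the lists of her neighbors and of no other existing user.
Each of these lists changes in at most $r$ entries, where $r=1$ in Family A and $r=s$ in Family B.

\begin{lem}\label{lem:info}
Consider a one-round protocol of budget $\eps$, and let $\xi=\psi(\eps)\psi(r\eps)-1$.
Let $J$ be the number of rows on which two independent patterns agree, and put
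\[
\Phi=(1+\xi/N)^b\;\E(1+\xi)^J.
\]
For any visitor $v$, an estimator that sees $\pi$, the public randomness and all messages guesses $\sigma_v$ correctly with probability at most $\frac12+\frac12\sqrt{\Phi-1}$.
\end{lem}
\begin{proof}
Fix the public randomness, which is independent of the graph.
Give the estimator also the labels and patterns of the other visitors, and condition on these and on $\pi$.
Let $P_\ell$ be the conditional law of all messages when $\sigma_v=\ell$.
Let $P_0$ be the product law in which the message of $v$ has law $\bar P$ and all other users act on the graph built without $v$.
Write $\mathcal D_\ell=\E_{P_0}(dP_\ell/dP_0)^2$.
The total variation distance between $P_\ell$ and $P_0$ is at most $\frac12\sqrt{\mathcal D_\ell-1}$.
By the triangle and Jensen inequalities, it suffices to prove $\E\mathcal D_\ell\le\Phi$ for each $\ell$.

Let $a\in\Omega$ be the list of $v$ given by the label $\ell$ and a pattern $\kappa$.
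For $u\in a$, let $w_u^a$ be the likelihood ratio of the message of $u$ between the graphs with and without $v$. Then
\[
\frac{dP_\ell}{dP_0}=\E_\kappa\Big[f_{y}(a)\prod_{u\in a}w_u^a\Big],
\]
where $y$ is the message of $v$.
Under $P_0$, each $w_u^a$ has mean $1$ and lies in $[e^{-r\eps},e^{r\eps}]$.
Its second moment is therefore at most $2\cosh(r\eps)-1\le\psi(r\eps)$.
Square the display using an independent pattern $\kappa'$ with list $a'$.
A member in just one of $a,a'$ contributes a factor $1$.
By Cauchy--Schwarz, a member in both contributes at most $\psi(r\eps)$.
Writing $K=\{i:\kappa(i)=\kappa'(i)\}$, we obtain
\begin{equation}\label{eq:second}
\mathcal D_\ell\le\E_{\kappa,\kappa'}\Big[\psi(r\eps)^{|K|}\,\E_yf_y(a)f_y(a')\Big].
\end{equation}

The right side does not involve the other visitors, and the function $f_y$ does not depend on $\pi$.
We average over $\pi$ with $\kappa,\kappa'$ fixed.
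The pairs $(a_i,a_i')$ are then independent.
For $i\in K$ the two entries are equal and uniform, and for $i\notin K$ they are a uniform pair of distinct elements of $U_i$.
In the second case, the averaging operator multiplies functions of mean zero by $-\omega$, where $\omega=1/(2N-1)\le1/N$.

Let $f_y=\sum_{I\subseteq[b]}f_{y,I}$ be the orthogonal (Efron--Stein) decomposition on $\Omega$ \citep[Chapter 8]{odonnell}, and put $e_I=\E_y\|f_{y,I}\|_2^2$.
Let $K'$ contain each row outside $K$ independently with probability $\omega$. Then
\[
\E_\pi\E_yf_y(a)f_y(a')=\sum_Ie_I(-\omega)^{|I\setminus K|}\le\sum_Ie_I\,\omega^{|I\setminus K|}=\E_{K'}\sum_{I\subseteq K\cup K'}e_I.
\]
The last sum is the quantity bounded in Lemma~\ref{lem:marginal}, for the set $K\cup K'$.
So the display is at most $\psi(\eps)^{|K|}\,\E\psi(\eps)^{|K'|}\le\psi(\eps)^{|K|}(1+\xi/N)^b$.
Substituting into \eqref{eq:second} gives $\E\mathcal D_\ell\le\Phi$.
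\end{proof}

\subsection{The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sharp}}

Suppose a protocol clusters the class.
Run it on one of the two families, and name the sides of its output so as to agree with the labels of most members.
By Lemma~\ref{lem:inclass}, with probability at least $2/3-o(1)$ this labels at least $98\%$ of the visitors correctly.
Some visitor is therefore labeled correctly with probability above $0.65$.
By Lemma~\ref{lem:info}, this is impossible if $\log\Phi\le0.02$.
We verify that inequality below the claimed budgets.

\begin{proof}[Proof for Theorem~\ref{thm:main}]
We may assume $s\ge d^2/(5n)$.
Otherwise, replace $s$ by $\lceil d^2/(5n)\rceil\le2d^2/(5n)\le d/10$.
This shrinks the class, and by Lemma~\ref{lem:arith}(b) it changes $\Bud$ by at most a constant factor.
We use Family A.

Fix $\kappa$.
Generate $\kappa'$ by taking $q$ groups of $s$ slots, giving the groups distinct random values in $[N]$, and matching slots to rows by a uniform bijection.
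Let $X$ count the groups whose value is taken by $\kappa$.
Only the $sX$ slots of these groups can produce agreements.
Any $i$ of them all do so with probability at most $s^i/(b(b-1)\cdots(b-i+1))\le(e/q)^i$.
Expanding $(1+\xi)^J$ over sets of agreeing slots gives
\[
\E[(1+\xi)^J\mid X]\le z^X,\qquad z:=(1+e\xi/q)^s.
\]
Any $i$ groups are all counted by $X$ with probability at most $(q/N)^i$, so $\E z^X\le\exp((z-1)q^2/N)$.
Also $b\xi\le(z-1)q^2$. Since $q\le d/(5s)$ and $N\ge5n/(8d)$,
\begin{equation}\label{eq:phi}
\log\Phi\le\frac{2q^2}N(z-1)\le\frac{16}{125}\cdot\frac{d^3}{ns^2}(z-1).
\end{equation}

Suppose $\eps\le c\,\Bud$ with $c=10^{-4}$, and write $y=e^{\Lambda/s}-1$.
By Lemma~\ref{lem:arith}(c),
\[
\xi=\psi(\eps)^2-1\le(1+dy/s)^{32c}-1\le32c\,dy/s .
\]
As $q\ge d/(10s)$, we get $e\xi/q\le900c\,y$. Convexity now yields
\[
z-1\le900c\big((1+y)^s-1\big)=900c\,\frac{ns^2}{d^3}.
\]
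Together with \eqref{eq:phi}, this gives $\log\Phi\le0.02$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:sharp}]
In Family B we have $J\sim\Bin(b,1/N)$ and $\xi\le e^{(s+1)\eps}$. Hence
\[
\log\Phi\le\frac{2b\xi}N\le\frac{16b^2\xi}n\le\frac{d^2e^{(t+2)\eps}}n .
\]
This is at most $0.01$ when $(t+2)\eps\le\log n-2\log(10d)$.
\end{proof}

\section{Uneven degrees and many clusters}\label{sec:general}

Degrees in social networks vary widely, and no useful bound on them may be known in advance.
We therefore let each user choose the length of her own sketch.

Let $\eps,\delta\in(0,1]$, and let $C_2$ be a sufficiently large absolute constant. For $u\ne v$ put
\[
\tau_{uv}=C_2\,\eps^{-1}\sqrt{\max(d_u,d_v)\log n}.
\]
Call $v$ \emph{crowded} if the sum of $1/d_u$ over all $u\ne v$ with $\cn(u,v)\ge\tau_{uv}/128$ exceeds $\delta^2\eps^2d_v$.
Call an edge $uv$ \emph{exceptional} if $\cn(u,v)<\tau_{uv}$ or if it has a crowded endpoint.

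\begin{thm}\label{thm:general}
There are an absolute constant $C_3$ and a polynomial-time one-round protocol of budget $\eps$, depending only on $n,k,\eps,\delta$, with the following guarantee.
Let $G$ have minimum degree at least $(\delta\eps)^{-2}\log^3n$, and let $S_1,\dots,S_k$ be any partition of $V$ into nonempty sets.
Let $b_i$ count the edges that touch $S_i$ and either leave $S_i$ or are exceptional. Put
\[
\theta=\frac{\sum_{i}\big(b_i/\vol(S_i)+\delta\big)}{\lambda_{k+1}\big(D_G^{-1/2}L_GD_G^{-1/2}\big)} .
\]
If $C_3\theta<1$, then with probability at least $0.9$ the output, suitably ordered, satisfies
\[
\sum_i\frac{\vol(S_i\setminus\hat S_i)}{\vol(S_i)}\le C_3\theta .
\]
\end{thm}
\begin{proof}
Each user makes three releases, each of budget $\eps/3$.
The first is edge flipping.
The second is her noisy degree $w_v$, clipped to $[1,n]$.
The third is a sketch with $R=\lceil12\log n\rceil$ blocks of $m_v$ buckets, where $m_v$ is the least power of two that is at least $\max(1,w_v\eps^2/R)$.
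She places a friend $u$ in bucket $h(u)\bmod m_v$, where the public value $h(u)$ is uniform modulo $2^{\lceil\log_2n\rceil}$.
With high probability, $|w_v-d_v|\le\delta d_v/2$ for all $v$. Condition on such weights.

To compare $u$ and $v$, the server adds up the buckets that agree modulo $m=\min(m_u,m_v)$.
This produces two sketches as in Section~\ref{sec:test}, with
\[
Rm\nu_v=\frac{2Rm_v}{\chi(\eps/3)}=O(d_v),\qquad Rm\nu_u=O(d_u),\qquad m=\Omega\Big(\frac{\min(d_u,d_v)\,\eps^2}R\Big).
\]
It applies the test with threshold $\frac12C_2\eps^{-1}\sqrt{\max(w_u,w_v)\log n}$, which lies in $[\tau_{uv}/4,\tau_{uv}]$.
Here $\zeta=O(C_2^{-2})\le1/e$ and $\tau_{uv}\ge C_2\log^2n$, so both error probabilities in Lemma~\ref{lem:test} are $O(n^{-3})$.
With high probability, the graph $H$ of accepted pairs thus contains every pair with $\cn(u,v)\ge\tau_{uv}$ and no pair with $\cn(u,v)<\tau_{uv}/128$.

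Form $H'$ by deleting all edges at the vertices $v$ with $\sum_{u:\,uv\in H}1/w_u>4\delta^2\eps^2w_v$.
Only crowded vertices meet this condition, so $G'=G\cap H'$ misses only exceptional edges.
The matrix $W^{-1/2}(H'\circ(\tilde A-A_G))W^{-1/2}$ has row variances at most $36\delta^2$ and entries $O(\delta/\log n)$.
By Lemma~\ref{lem:bvh} and Markov's inequality, its norm is $O(\delta)$ with probability at least $0.95$.
Also $\|I-W^{-1}D_G\|\le\delta$.

The server outputs $\SC_k(M,w)$ for $M=I-W^{-1/2}(H'\circ\tilde A)W^{-1/2}$.
Replacing $D_G$ by $W$ changes volumes and normalized Laplacian eigenvalues by a factor of at most two.
Lemma~\ref{lem:round} now gives the result.
\end{proof}

\begin{rmk}
Crowding accounts for triangles that say nothing about where the edges are, such as those through many universal vertices.
It does not occur when degrees vary slowly.
Suppose all degrees within distance two of $v$ are within a factor $K$ of $d_v$.
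Then $\sum_u\cn(u,v)\le Kd_v^2$, so for $C_2\ge128$ the sum defining crowding is at most $K^2\eps\sqrt{d_v/\log n}$.
Hence $v$ is not crowded once $d_v\log n\ge K^4/(\delta^4\eps^2)$.
\end{rmk}

\section{Edge flipping alone}

Our protocol sends a sketch in addition to the flipped bits.
We now show that, for sparse graphs, the reason for the sketch is computational.

\subsection{Edge flipping is statistically sufficient}

\begin{thm}\label{thm:flipstat}
In the setting of Theorem~\ref{thm:main}, suppose also that $d\le n^{1/4}$.
Then edge flipping with budget $O(\Bud)$, followed by an exhaustive search, clusters $\Cl_\gamma(n,d,t)$.
\end{thm}
\begin{proof}
Here $\Lambda\ge\frac14\log n$.
If $t=0$, the budget $3\log n=O(\Bud)$ flips no pair with high probability, and Lemma~\ref{lem:round} applies to $G$ itself.
Assume $t\ge1$, and put $\eta=c_0\gamma/5$ and $K=\log(1/\eta)$.

Let $\mathcal H$ be the family of graphs that are unions of $\lceil Kn/t\rceil$ cliques with at most $d$ vertices each.
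Each of them has at most $2Knd^2/s$ edges, and $\log|\mathcal H|=O(Knd\log n/s)$.
If the cliques are placed on the neighborhoods of independent uniform vertices, a strong edge is left uncovered with probability at most $e^{-K}=\eta$.
So some graph in $\mathcal H$ misses at most $(c_0\gamma+\eta)nd$ edges of $G$.

Take $\eps=C\Bud$ and $\lambda=C\Lambda/s\le\eps$.
The errors $Z_e=\tilde A_e-(A_G)_e$ satisfy $|\lambda Z_e|\le\lambda+1$.
Using $e^u\le1+u+u^2e^{|u|}$ and Lemma~\ref{lem:arith}(a), we get
\[
\log\E e^{\pm\lambda Z_e}\le\frac{\lambda^2e^{\lambda+1}}{\chi(\eps)}\le\frac{4e\lambda^2}{C^2x^2}=\frac{4e\lambda s}{Cd}.
\]
For large $C$, any fixed set $P$ of at most $2Knd^2/s$ pairs therefore satisfies $|\sum_{e\in P}Z_e|\le\eta nd$, except with probability $2\exp(-\eta\lambda nd/2)$.
By a union bound, with high probability this holds simultaneously for the edge set of every $H\in\mathcal H$ and for all of its cuts.

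The server chooses $\hat H\in\mathcal H$ with the largest total $\tilde A$-weight.
It misses at most $(c_0\gamma+3\eta)nd$ edges of $G$.
Among the sets of size between $n/3$ and $2n/3$, the server then outputs a set $\hat S$ whose cut in $\hat H$ has the least $\tilde A$-weight.
Comparing with $S$, we see that at most $(2c_0\gamma+5\eta)nd=3c_0\gamma nd$ edges of $G$ cross $\hat S$.

Apply Lemma~\ref{lem:round} with $M=L_G/d$, $G'=G$ and all weights $d$, once to $S$ and once to $\hat S$.
The same output is within $6C_1c_0n$ of the first cut and within $18C_1c_0n$ of the second.
Hence $\err(\hat S,S)\le24C_1c_0n=n/100$.
\end{proof}

\subsection{Decoding it is as hard as planted clique}

In the planted clique problem, one must distinguish the random graph $\mathcal G(m,p')$ from the same graph with a clique added on a uniform set of a given size.
The advantage of a test is the difference between its two acceptance probabilities.
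By the \emph{planted clique hypothesis at density $p'$} we mean that no polynomial-time test has advantage $\Omega(1/\log^2m)$ for cliques of size at most $m^{1/2-\Omega(1)}$.
This is a small-advantage form of the hypothesis that \citet{hwx} use at constant densities.
Related hardness results for many planted cliques appear in \citet{kvwx}.

\begin{thm}\label{thm:fliphard}
Fix $0<\alpha<1/2$ and $0<\gamma\le1/20$.
Let $b=\lceil n^\alpha\rceil$, $\mu=\lceil\log^2n\rceil$, $d=2\mu b$ and $t=b-2$.
Let $n^{-o(1)}\le p\le1/3$, $p'=p/(1-p)$ and $m=\lfloor p'n/4\rfloor$.
Suppose that a polynomial-time algorithm clusters $\Cl_\gamma(n,d,t)$ from the graph flipped with probability $p$.
Then a polynomial-time test detects a planted clique of size $b-1=m^{\alpha+o(1)}$ in $\mathcal G(m,p')$ with advantage $\Omega(1/\log^2m)$.
\end{thm}

An algorithm for $p>1/3$ gives one for $p=1/3$, by flipping again.
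So the hypothesis at all constant densities rules out every constant budget, and its extension to densities $m^{-o(1)}$ rules out every budget $o(\log n)$.
For the same $d$ and $t$, our protocol needs a budget of only $n^{-\alpha/2+o(1)}$.

\begin{proof}
\emph{The instance.}
Give the vertices independent uniform labels $\sigma_v$, and let $S$ be one label class.
On every monochromatic $b$-set, place an independent Poisson number of cliques, with mean $\mu/\binom{\lfloor n/2\rfloor}{b-1}$.
Let $G$ be their union.
Except with probability $n^{-\omega(1)}$, both classes have size $n/2\pm\sqrt n\log n$.
The number of cliques through a vertex is then Poisson with mean $\mu(1+O(b\log n/\sqrt n))=\mu+o(1)$.
The number through a pair is Poisson with mean at most $n^{-1/2}$.
With high probability, all degrees are therefore at most $d$, and no pair lies in more than four cliques.

With high probability, a class of size $n'$ contains at least $0.9\mu n'/b$ cliques.
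Given their number, they are independent and uniform.
The Laplacian of each has norm $b$, and its expectation is $\frac{b(b-1)}{n'-1}I$ on the vectors that sum to zero over the class.
By Lemma~\ref{lem:tropp}, their sum is at least $0.4\mu bI$ on that subspace with high probability.
Dividing by the multiplicity four gives $\lambda_3(L_G)\ge d/20$.
No edge crosses $S$, and every edge lies in $b-2$ triangles.
Thus $(G,S)$ is in the class with high probability.

\emph{The hybrids.}
Choose a uniform vertex $v$.
Guess $\sigma_v$ by running the algorithm and naming the sides of its output to agree with most of the other labels.
The guess is correct with probability at least $0.65$.
At a cost of $o(1)$ in total variation, let the number $L$ of cliques through $v$ be an independent Poisson variable of mean $\mu$.

In hybrid $j$, keep only the first $\min(j,L)$ cliques through $v$.
In hybrid $0$, the graph and the other labels are independent of $\sigma_v$, so the guess is correct with probability $1/2$.
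In hybrid $2\mu$, it is correct with probability at least $0.64$.
For uniform $j\in[2\mu]$, the success probabilities of hybrids $j$ and $j-1$ thus differ by $\Omega(1/\mu)$ on average.

\emph{The test.}
Given an input graph $F$ on $m$ vertices, sample $j,v,\sigma,L$ and the graph $G_0$ of hybrid $j-1$.
If $L<j$, the two hybrids coincide, and we simply flip $G_0$.
Otherwise we build a graph $F'$ on $V$.
Join $v$ to each other vertex with probability $p'$, and let $X$ be the set of its neighbors with label $\sigma_v$.
Except with negligible probability, $|X|\ge m$.
Embed $F$ in $X$ by a uniform injection, and fill all remaining pairs independently with probability $p'$.

If $F\sim\mathcal G(m,p')$, then $F'\sim\mathcal G(n,p')$.
If $F$ has a planted clique, then $F'$ has a clique on $v$ and a uniform $(b-1)$-subset of $X$.
Compare this with planting in $\mathcal G(n,p')$ a uniform monochromatic $b$-clique through $v$.
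The two laws agree conditionally on $|X|$.
If $n'$ other vertices have label $\sigma_v$, the two laws of $|X|$ are $\Bin(n',p')$ and $b-1+\Bin(n'-b+1,p')$.
Shifting a binomial law by one moves it in total variation by its largest atom.
So the distance between the two laws is $O(b/\sqrt{np'})=n^{-\Omega(1)}$.

Finally, delete each edge of $F'$ with probability $p$, and then resample each edge of $G_0$ to be present with probability $1-p$.
Since $p'(1-p)=p$, the result is the flipped graph of hybrid $j-1$ in the null case and of hybrid $j$ in the planted case, up to distance $n^{-\Omega(1)}$.
The test accepts if the guess for $\sigma_v$ is correct.
Its advantage is $\Omega(1/\mu)$.
\end{proof}

\section{Concluding Remarks}

For well-clustered graphs satisfying Assumption~\ref{ass}, we have determined the order of the optimal one-round budget.
The logarithmic barrier suggested by \citet{ms} holds for every one-round protocol on sparse graphs if no triangles are promised.
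It disappears once most edges lie in about $\sqrt{d\log n}$ triangles.
The feature that separates social networks from sparse block models thus makes them easier to cluster privately.

Our results are asymptotic. We have not optimized the constants or run experiments.
The lower bounds use pure privacy and a single round, and it is open whether approximate privacy changes the formula.
We would also like to know how the triangle threshold falls with each further round.
In Family A, the server could use a first round to announce the clubs, so a different construction would be needed.

\begin{thebibliography}{99}\small

\bibitem[Alaggan et~al.(2012)]{blip}
M.~Alaggan, S.~Gambs, and A.-M. Kermarrec. BLIP: Non-interactive differentially-private similarity computation on Bloom filters. In \emph{SSS}, 2012.

\bibitem[Bandeira and van Handel(2016)]{bvh}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44(4), 2016.

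\bibitem[Charikar et~al.(2002)]{ccf}
M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem[Chen and Peng(2026)]{chenpeng}
X.~Chen and P.~Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

\bibitem[Eden et~al.(2023)]{eden}
T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith. Triangle counting with local edge differential privacy. In \emph{ICALP}, 2023.

\bibitem[Erlingsson et~al.(2014)]{rappor}
\'U.~Erlingsson, V.~Pihur, and A.~Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In \emph{CCS}, 2014.

\bibitem[Granovetter(1973)]{granovetter}
M.~S. Granovetter. The strength of weak ties. \emph{American Journal of Sociology}, 78(6), 1973.

\bibitem[Gupta et~al.(2016)]{grs}
R.~Gupta, T.~Roughgarden, and C.~Seshadhri. Decompositions of triangle-dense graphs. \emph{SIAM Journal on Computing}, 45(2), 2016.

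\bibitem[Hajek et~al.(2015)]{hwx}
B.~Hajek, Y.~Wu, and J.~Xu. Computational lower bounds for community detection on random graphs. In \emph{COLT}, 2015.

\bibitem[He et~al.(2024)]{hfp}
W.~He, H.~Fichtenberger, and P.~Peng. A differentially private clustering algorithm for well-clustered graphs. In \emph{ICLR}, 2024.

\bibitem[He et~al.(2025)]{hecommon}
Y.~He et~al. Common neighborhood estimation over bipartite graphs under local differential privacy. arXiv:2502.01904, 2025.

\bibitem[Hehir et~al.(2022)]{hehir}
J.~Hehir, A.~Slavkovi\'c, and X.~Niu. Consistent spectral clustering of network block models under local differential privacy. \emph{Journal of Privacy and Confidentiality}, 12(2), 2022.

\bibitem[Jain and Vazirani(2001)]{jv}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM}, 48(2), 2001.

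\bibitem[Kasiviswanathan et~al.(2011)]{kasi}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Kenthapadi et~al.(2013)]{kenthapadi}
K.~Kenthapadi, A.~Korolova, I.~Mironov, and N.~Mishra. Privacy via the Johnson--Lindenstrauss transform. \emph{Journal of Privacy and Confidentiality}, 5(1), 2013.

\bibitem[Koskela et~al.(2025)]{koskela}
A.~Koskela, M.~Seif, H.~V. Poor, and A.~J. Goldsmith. Differentially private spectral graph clustering: Balancing privacy, accuracy, and efficiency. arXiv:2510.07136, 2025.

\bibitem[Kothari et~al.(2023)]{kvwx}
P.~K. Kothari, S.~S. Vempala, A.~S. Wein, and J.~Xu. Is planted coloring easier than planted clique? In \emph{COLT}, 2023.

\bibitem[Lei and Rinaldo(2015)]{lr}
J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43(1), 2015.

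\bibitem[Mohamed et~al.(2022)]{mohamed}
M.~S. Mohamed, D.~Nguyen, A.~Vullikanti, and R.~Tandon. Differentially private community detection for stochastic block models. In \emph{ICML}, 2022.

\bibitem[Mukherjee and Suppakitpaisarn(2025)]{ms}
S.~Mukherjee and V.~Suppakitpaisarn. Local differential privacy-preserving spectral clustering for general graphs. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2309.06867.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Peng et~al.(2015)]{psz}
R.~Peng, H.~Sun, and L.~Zanetti. Partitioning well-clustered graphs: Spectral clustering works! In \emph{COLT}, 2015.

\bibitem[Qin et~al.(2017)]{qin}
Z.~Qin, T.~Yu, Y.~Yang, I.~Khalil, X.~Xiao, and K.~Ren. Generating synthetic decentralized social graphs with local differential privacy. In \emph{CCS}, 2017.

\bibitem[Stausholm(2021)]{stausholm}
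N.~M. Stausholm. Improved differentially private Euclidean distance approximation. In \emph{PODS}, 2021.

\bibitem[Suppakitpaisarn and Mukherjee(2025)]{sm}
V.~Suppakitpaisarn and S.~Mukherjee. Locally differentially private graph clustering via the power iteration method. Preprint, 2025.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Warner(1965)]{warner}
S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association}, 60(309), 1965.

\end{thebibliography}
\end{document}
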